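# What Does Learned Regularization Recover? Measurement Bounds for Overparameterized DCGAN Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Van Veen et al. reconstruct an image from compressed measurements by fitting an untrained DCGAN under a layer-wise Gaussian prior on its weights. We ask how many measurements the resulting MAP estimate needs when the generator is wide enough to fit any data. For centered priors, we prove upper and lower bounds in terms of a single image cost, with constants independent of the width. The answer depends sharply on the activation. With ReLUs, an $n$-pixel image with four nonzero pixels requires $\Omega(n/\log^3 n)$ Gaussian measurements, whatever the layer variances and the regularization strength. With the ReLUs removed, the same image requires $2^{4\sqrt{\log_2 n}}$ measurements, up to a factor $O(\log^3 n)$. For this linear generator we determine the measurement count of every image to the same precision.

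## 1 Introduction

In compressed sensing, an image $x^*\in\mathbb R^n$ must be estimated from
$$y=Ax^*+\eta,\qquad A\in\mathbb R^{m\times n},\quad m<n.$$
Building on the Deep Image Prior [1], Van Veen et al. [2] proposed to fix the input $z$ of an untrained DCGAN generator $G(z;w)$ [3] and fit its weights to $y$. They also added a penalty $LR(w)$, called *learned regularization*, which is the negative log-density of a Gaussian prior with one mean and one variance per layer. Reconstruction then becomes MAP estimation.

Their theorem shows that a one-hidden-layer generator with $d\ge Cm$ hidden units can fit arbitrary measurements. At such widths something other than the architecture must choose among the images that agree with the data. This raises a natural question. *Does the weight prior choose the right image, and from how many measurements?*

Counting parameters cannot answer this, since there are more parameters than measurements. Generic norm-based bounds are also too coarse. A DCGAN has depth $\log_4 n$, so losing a constant factor per layer means losing a power of $n$.

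**Contributions:**

- In Section 3 we reduce every centered layer-wise prior to one cost $K(x)$ on images.
- In Section 4.1 we bound the number of measurements for ReLU generators from both sides. Up to logarithms, it lies between $\min(K,n)$ and $K^2$. In particular, there is a 4-sparse image for which the MAP estimate achieves almost no compression.
- In Section 4.2 we show that for linear generators the number is $2^{4\sqrt{\log_2K}}$, up to logarithmic factors. Thus $n^{o(1)}$ measurements suffice for every $n^{o(1)}$-sparse image, but polylogarithmically many do not suffice even for one pixel.

## 2 Background

### 2.1 Compressed Sensing with Untrained Generators

Bora et al. [4] proved recovery guarantees for trained generators. For untrained ones, Heckel [5] and Jagatap and Hegde [6] showed that a number of measurements roughly proportional to the number of weights suffices. Heckel's theorem covers learned transposed convolutions and is the closest earlier guarantee. He also observes that recovery works empirically beyond its range. In the overparameterized regime, Heckel and Soltanolkotabi [7] and Jahn and Jin [8] analyze gradient descent near initialization for two-layer generators with a fixed filter.

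We know of no earlier width-independent guarantee, and no measurement lower bound, for a deep generator with learned filters under a weight penalty.

### 2.2 Weight Norms and Tensor Trains

The cost that weight decay induces on functions has been studied for linear convolutional predictors [9], shallow ReLU networks [10] and very deep ReLU networks [11]. Layer-by-layer capacity bounds appear in [12, 13]. Parkinson et al. [14] obtain sample lower bounds by exhibiting an interpolant that is cheaper than the target, and we follow that strategy. Those networks receive a different input for each data point. A DCGAN receives a single vector, so it must pay, in weight norm, to tell its own pixels apart. Our main task is to determine how cheaply it can do so.

Indexing a signal by the digits of its coordinates and factorizing it gives the quantized tensor train format [15, 16]. Recovery under an explicit rank constraint is studied in [17, 18]. We impose no rank constraint, and derive approximate low rank from the penalty.

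## 3 The Estimator

### 3.1 The Generator

Let $n=4^L$ with $L\ge2$, and let $\Omega_l=\{0,\dots,2^l-1\}^2$. Each layer is a bias-free transposed convolution with a $4\times4$ kernel, stride 2 and padding 1, as in common DCGAN implementations. Starting from $h_0(0)=z$ with $\|z\|=1$, set
$$u_l(p)=\sum_{i\in\Omega_{l-1}}W_l[p-2i]\,h_{l-1}(i),\qquad h_l(p)=\phi(u_l(p)),\qquad p\in\Omega_l. \tag{1}$$
The matrix $W_l[t]$ vanishes unless the *tap* $t$ lies in $\{-1,0,1,2\}^2$. Hidden layers have $d$ channels, and the output $G(z;w)=u_L$ has one. The activation $\phi$ is either the ReLU or the identity. We write $\|W_l\|$ for the Euclidean norm of all weights in layer $l$.

### 3.2 Learned Regularization as an Image Cost

A centered prior with layer variances $\sigma_l^2>0$ gives $LR(w)=\sum_l\|W_l\|^2/\sigma_l^2$. A *reconstruction* is an image $\hat x=G(z;\hat w)$ with
$$\hat w\in\arg\min\{LR(w):\ \|y-AG(z;w)\|\le\delta\}. \tag{2}$$
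For any $\lambda>0$, a minimizer of the MAP objective $\|y-AG(z;w)\|^2+\lambda LR(w)$ solves (2) with $\delta$ equal to its own residual. Statements for all $\delta$ therefore cover all $\lambda$.

Define
$$K(x)=\sqrt n\,\min\Big\{\prod_{l=1}^L\|W_l\|:\ G(z;w)=x\Big\},$$
with $K(x)=\infty$ outside the range of $G$. Rescaling the layers by positive factors with product one preserves the output. By the AM–GM inequality, as in [12], the smallest penalty that produces $x$ is
$$\tfrac L4\,K(x)^{2/L}/\bar\sigma^2,\qquad \bar\sigma=(\sigma_1\cdots\sigma_L)^{1/L}. \tag{3}$$
Hence reconstructions are exactly the feasible images of least $K$. In particular, they do not depend on the variances.

## 4 Theoretical Results

Throughout, $A$ has i.i.d. $\mathcal N(0,1/m)$ entries, $m\ge2$, and $\log$ has base 2. The letters $c,C$ denote positive absolute constants.

### 4.1 ReLU Generators

**Theorem 4.1.** *Let $\phi$ be the ReLU.*

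*(a) If $m\le cn$ and $d\ge Cm$, then with probability at least $1-e^{-m/2}$, for all $y$ and all $\delta\ge0$, problem (2) is feasible and every reconstruction satisfies*
$$K(\hat x)\le C\,m\log^3m\,\|y\|.$$

*(b) For any $d$, with probability at least $1-e^{-m/32}$, for all $y,\delta$ and all $x$ in the range of $G$ with $\|y-Ax\|\le\delta$, every reconstruction satisfies*
$$\|\hat x-x\|\le 8\delta+\frac{CL\sqrt{\log L}}{\sqrt m}\,K(x).$$

Part (a) is the lower bound on measurements. An image cannot be recovered if all images near it cost more than the right-hand side.

### 4.2 Linear Generators

Let $F(m)=2^{(\log m)^2/16}$.

**Theorem 4.2.** *Let $\phi$ be the identity.*

*(a) In the setting of Theorem 4.1(a), and with the same probability,*
$$K(\hat x)\le m^C F(m)\,\|y\|.$$

*(b) In the setting of Theorem 4.1(b), and with the same probability, if $m\ge CL^2$ then*
$$\|\hat x-x\|\le 8\delta+\frac{m^C}{F(m/L^2)}\,K(x).$$

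The two parts match image by image. Let $\|x^*\|=1$ and $y=Ax^*$. Let $K_\epsilon$ be the least cost within distance $\epsilon<1$ of $x^*$, and suppose $2\le K_\epsilon<\infty$. For a wide generator, error $\epsilon$ requires
$$m\ge c\min\{n,\,2^{4\sqrt{\log K_\epsilon}}\}.$$
Error $C\epsilon$ is attained, with $\delta=2\epsilon$, once
$$m\ge CL^3\,2^{4\sqrt{\log(K_\epsilon/\epsilon)}}.$$

### 4.3 Sparse Images

**Corollary 4.3.** *Let $x^*$ equal one at the four corner pixels and zero elsewhere, and let $y=Ax^*$. Each statement below holds with probability at least $1-2e^{-m/32}$.*

1. *For a ReLU generator with $d\ge Cm$ and $m\le cn/\log^3n$, every reconstruction, for every $\delta$, has $\|\hat x-x^*\|\ge1/2$.*
2. *For a linear generator with $d\ge Cm$, the same holds when $m\le c\,2^{4\sqrt{\log n}}$.*
3. *For a linear generator with $d\ge4$, $\delta=0$ and $m\ge CL^3\,2^{4\sqrt{\log(n/\epsilon)}}$, where $0<\epsilon<1$, every reconstruction has $\|\hat x-x^*\|\le\epsilon$.*

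*If $x^*$ is instead a single unit pixel at any location, the three statements hold with $n$ replaced by $\sqrt n$.*

Statement 1 is optimal up to the logarithms, because $n$ measurements determine any image. By comparison, $\ell_1$ minimization recovers these images from $O(\log n)$ measurements.

If $x$ is $s$-sparse and $d\ge s$, giving each nonzero pixel its own channel shows that
$$K(x)\le\sqrt n\,s^{(L-1)/2}\|x\|. \tag{4}$$
So the linear generator reaches any fixed relative error from $2^{2\sqrt{\log n\,\log 4s}}\cdot O(\log^3n)$ measurements.

The main work is in Theorem 4.1(a). The four corners use four different taps, so they cost a factor 2 in every layer. We show that a ReLU generator can produce unit-energy noise at the same rate. It records each pixel's position in the local slopes of its feature maps, and then looks up the pixel's value in the last two layers. Linear generators cannot use such a lookup, and their norm forces the singular values of each unfolding of the image to decay quickly.

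## 5 Conclusion

A centered weight prior makes a wide linear DCGAN a compressed sensing method whose measurement count we determine up to logarithms. Adding ReLUs lets the generator fit noise so cheaply that some 4-sparse images need nearly $n$ measurements.

These results concern global minimizers, and not early-stopped iterates. The constants are too large to say anything about the depth-7 experiments of [2]. We do not treat total variation, normalization layers or large prior means; small means are covered at the end of Appendix A. For general images, the ReLU gap between $K$ and $K^2$ remains open.

## Appendix A. Proofs for Section 4

Section A.1 fixes notation and Section A.2 collects preliminary facts. Section A.3 states the key lemmas, which are proved in Appendix B. Sections A.4–A.6 deduce the results.

### A.1 Notation

The *parent* of a pixel $p$ is $\lfloor p/2\rfloor$, and its *neighborhood* is $p+\{-1,0,1\}^2$. By (1), the features on the neighborhood of $p$ depend only on those on the neighborhood of its parent. We call this *locality*. A layer is *non-overlapping* if it uses only the taps $\{0,1\}^2$, so that each pixel depends on its parent alone.

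A pixel of $\Omega_L$ is a string of $L$ digits in $\{0,1\}^2$, most significant first. The unfolding $X_l$ of an image $x$ is the matrix whose rows are indexed by the first $l$ digits and whose columns are indexed by the rest. The *TT rank* of $x$ is $\max_l\operatorname{rank}X_l$.

We write $\mathcal K=\{x:K(x)\le1\}$. The Gaussian width is $\operatorname{gw}(T)=\mathbb E\sup_{x\in T}\langle g,x\rangle$, with $g$ standard Gaussian. The standard Gaussian inequalities used below can be found in [20].

### A.2 Preliminaries

**Tiles.** A *tile network* consists of $k$ layers of the form (1), run on all of $\mathbb Z^2$ with the constant input 1. Its *tile* is its output on $\Omega_k$.

If $k\le L-3$, we turn a tile network into a generator by placing $L-k$ single-channel layers before it. The first three are non-overlapping, have norm 2, and produce the all-ones map on $\Omega_3$. The others have all sixteen taps equal to $1/4$, and so have norm 1. Each of them turns a square of ones of side $s$ into one of side $2s-2$. At level $L-k$ the side is therefore $\frac34 2^{L-k}+2$.

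By locality, the output $x$ contains $\frac9{16}4^{L-k}$ disjoint copies of the tile, at fixed positions. If the product of the layer norms of the tile network is $\Pi$, then
$$\|x\|\ge\tfrac34\,2^{L-k}\|\text{tile}\|,\qquad K(x)\le8\cdot2^L\,\Pi. \tag{5}$$

**Interpolation.** Let $\xi\mapsto x_\xi$ be a fixed linear map from $\mathbb R^M$ to images, with $M\ge9m$ and $\|x_\xi\|\ge\frac342^{L-k}\|\xi\|$. Restrict $A$ to its range. With probability at least $1-e^{-m/2}$, the $m$-th singular value of this restriction is at least $(\sqrt M-2\sqrt m)/\sqrt m\ge1$. On that event,
$$\text{every $y$ equals $Ax_\xi$ for some $\xi$ with }\ \|\xi\|\le\tfrac43\,2^{k-L}\|y\|. \tag{6}$$

**Recovery.** Gordon's theorem [19] states that for a subset $S$ of the unit sphere,
$$\inf_{u\in S}\sqrt m\,\|Au\|\ge \frac m{\sqrt{m+1}}-\operatorname{gw}(S)-t$$
with probability at least $1-e^{-t^2/2}$. Suppose $r>0$ satisfies
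$$\operatorname{gw}\big(\{h\in\mathcal K-\mathcal K:\|h\|=r\}\big)\le r\sqrt m/4. \tag{7}$$
Take $t=\sqrt m/4$. Since $\mathcal K-\mathcal K$ is star-shaped, with probability at least $1-e^{-m/32}$ all its elements satisfy $\|h\|\le r+4\|Ah\|$. If $x$ is feasible, then $K(\hat x)\le K(x)$, so $\hat x-x\in K(x)(\mathcal K-\mathcal K)$. Hence
$$\|\hat x-x\|\le 8\delta+rK(x). \tag{8}$$

### A.3 Lemmas for Controlling the Image Cost

**Lemma A.1 (Amplitude bounds).** *For either activation, $\|u_l\|\le2\|W_l\|\,\|h_{l-1}\|$. Moreover, $\|x\|_\infty\le K(x)/\sqrt n$, and some corner $p$ satisfies $|x(p)|\le K(x)/n$.*

**Lemma A.2 (Position code).** *For each integer $P\ge2$ there is a tile network with $2P+6$ layers, nonnegative weights, at most $C$ channels, and product of layer norms at most $C2^{P/2}$, with the following property. At $16^P$ pixels $p\in\Omega_{2P+6}$, its outputs are vectors $e_p\in[1,2]^6$ for which the points*
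$$t_p=(e_{p,2},\dots,e_{p,6})/e_{p,1}$$
*are pairwise at distance at least $\Delta=c\,2^{-P}/P^2$.*

**Lemma A.3 (Lookup).** *For these vectors there is a linear map $\xi\mapsto\alpha_\xi$, from $\mathbb R^{16^P}$ to continuous functions on $S^4\times[-5,5]$, such that*
$$\xi_p=\iint\alpha_\xi(\omega,b)\,\mathrm{ReLU}\big(\langle(-b,\omega),e_p\rangle\big)\,db\,d\omega,\qquad\|\alpha_\xi\|_{L^1}\le C\Delta^{-3/2}\|\xi\|.$$

**Lemma A.4 (Gaussian width).** *For ReLU generators of any width, $\operatorname{gw}(\mathcal K)\le CL\sqrt{\log L}$.*

**Lemma A.5 (Spectral decay).** *For linear generators of any width and every integer $q\ge1$, each unfolding of each $x\in\mathcal K$ is within Frobenius distance $C^q2^{-q^2}$ of a matrix of rank at most $4^q$.*

### A.4 Proof of Theorem 4.1

(a) Let $P$ be the least integer with $16^P\ge9m$, and let $k=2P+8$. Since $m\le cn$, we have $k\le L-3$.

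Append two layers to the network of Lemma A.2, both using only the tap $(0,0)$. The first is a single neuron with weights $(-b,\omega)$, and the second is an output layer with weight 1. Let $\psi_{\omega,b}$ be the image produced by the corresponding generator, and put
$$x_\xi=\iint\alpha_\xi(\omega,b)\,\psi_{\omega,b}\,db\,d\omega.$$
Each copy of the tile in $x_\xi$ has the value $\xi_p$ at position $4p$. So (6) applies and gives $y=Ax_\xi$.

The vector $y$ lies in $\|\alpha_\xi\|_{L^1}$ times the convex hull of the compact set $\{\pm A\psi_{\omega,b}\}\subset\mathbb R^m$. By Carathéodory's theorem, $y=Ax_0$ for some
$$x_0=\sum_{j=1}^{m+1}\beta_j\psi_{\omega_j,b_j},\qquad\sum_j|\beta_j|\le\|\alpha_\xi\|_{L^1}.$$
To generate $x_0$, use $m+1$ neurons in the last hidden layer. Give neuron $j$ the incoming weights $|\beta_j|^{1/2}(-b_j,\omega_j)$ and the outgoing weight $\operatorname{sgn}(\beta_j)|\beta_j|^{1/2}$. The last two layer norms then have product at most $6\|\alpha_\xi\|_{L^1}$. By (5) and (6),
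$$K(x_0)\le C\,2^L\cdot2^{P/2}\cdot(P^22^P)^{3/2}\cdot2^{k-L}\|y\|\le C\,16^PP^3\|y\|\le Cm\log^3m\,\|y\|.$$
The image $x_0$ is feasible for every $\delta$, so $K(\hat x)\le K(x_0)$.

(b) The set $\mathcal K$ is symmetric, so (7) holds with $r=8\operatorname{gw}(\mathcal K)/\sqrt m$. Apply (8) and Lemma A.4. ∎

### A.5 Proof of Theorem 4.2

(a) Let $q$ be the least integer with $16^q\ge9m$, and let $k=2q$. Any tile $\xi\in\mathbb R^{\Omega_k}$ can be generated by non-overlapping layers of width at most $4^q$, as follows.

- Layer $j<q$ produces the one-hot encoding of the first $j$ digits. It has $4^j$ unit weights.
- Layer $q$ outputs the vector $\xi(\text{first $q$ digits},\cdot)\in\mathbb R^{4^q}$. Its norm is $\|\xi\|$.
- Layer $q+j$ keeps the quarter of the channels selected by the new digit. It has $4^{q-j+1}$ unit weights.

The product of the norms is $2^{q(q-1)/2}\|\xi\|\,2^{q(q+1)/2}=2^{q^2}\|\xi\|$, and the image is linear in $\xi$. By (5) and (6), $K(\hat x)\le C2^{q^2+2q}\|y\|$. The claim follows because $q\le\frac14\log m+2$.

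(b) We use two facts about tensor trains [15]. First, if every unfolding is within distance $\tau$ of rank $J$, then the image is within distance $\sqrt L\tau$ of TT rank $J$. Second, an image of norm at most 1 and TT rank at most $J$ has a left-orthogonal representation by $L$ cores. Each core is a matrix with at most $4J^2$ entries and operator norm at most 1.

On such cores, the image is 1-Lipschitz in the operator norm of each one. As in [17], these images therefore have covering number at most $(3L/\epsilon)^{4LJ^2}$ at scale $\epsilon\le1$. By Dudley's inequality their Gaussian width is at most $CLJ$.

Put $\tau_j=\sqrt L\,C_0^j2^{-j^2}$ with $C_0$ large. By Lemma A.5, each $h\in\mathcal K-\mathcal K$ is within $\tau_j$ of an image $h^{(j)}$ of TT rank at most $2\cdot4^j$. Suppose $\|h\|=\tau_q$, and write
$$h=h^{(q)}+\sum_{j\ge q}\big(h^{(j+1)}-h^{(j)}\big).$$
The first term has norm at most $2\tau_q$. The $j$-th difference has TT rank at most $10\cdot4^j$ and norm at most $\tau_j+\tau_{j+1}$. So, with $r=\tau_q$, the left side of (7) is at most
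$$CL\sum_{j\ge q}4^j\tau_j\le C_1L\,4^q\tau_q.$$

Choose the largest $q$ with $C_1L4^q\le\sqrt m/4$. Then $q\ge1$ and $q=\frac14\log(m/L^2)-O(1)$. Thus (7) holds with $r=\tau_q\le m^C/F(m/L^2)$, and (8) finishes the proof. ∎

### A.6 Proof of Corollary 4.3

By (4), $K(x^*)\le n$. If $\|\hat x-x^*\|<1/2$, then all four corners of $\hat x$ exceed $1/2$, and Lemma A.1 gives $K(\hat x)\ge n/2$. Also, $\|y\|\le2\|x^*\|=4$ with probability at least $1-e^{-m/2}$. Statement 1 now follows from Theorem 4.1(a).

For $B\ge2$, completing the square in $\log m$ and in $\log(m/L^2)$ gives
$$m^CF(m)\ge B/8\ \Longrightarrow\ m\ge c\,2^{4\sqrt{\log B}},$$
$$m\ge C'L^3\,2^{4\sqrt{\log B}}\ \Longrightarrow\ F(m/L^2)\ge m^CB.$$
With Theorem 4.2, these implications prove statements 2 and 3. They also give the bounds displayed after that theorem, because a fixed image within $\epsilon$ of $x^*$ is feasible for $\delta=2\epsilon$ with probability at least $1-e^{-m/2}$.

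For a single pixel, use $K(x^*)\le\sqrt n$ and the bound on $\|\hat x\|_\infty$ in Lemma A.1. ∎

**Small prior means.** Suppose the prior has mean $\mu$, so that the penalty is $LR(w-\mu)$. Assume $\bar\sigma^2LR(\mu)\le\epsilon^2L$ with $\epsilon<1/2$. The triangle inequality for $\sqrt{LR}$, together with (3), gives $K(\hat x)^{1/L}\le K(x_0)^{1/L}+4\epsilon$, where $x_0$ is the interpolant of Section A.4. So $K(\hat x)\ge n/2$ forces $K(x_0)\ge(1-2\epsilon)^Ln/2$. Statement 1 therefore persists for $m\le c(1-2\epsilon)^Ln/\log^3n$.

## Appendix B. Proofs of the Lemmas

### B.1 Proof of Lemma A.1

The output pixels in one parity class use the same four taps. Each input pixel feeds at most four pixels of that class. Applying Cauchy–Schwarz at each pixel and summing over the classes gives $\|u_l\|^2\le4\|W_l\|^2\|h_{l-1}\|^2$.

Put $a_l(t)=\|W_l[t]\|_F$. Since $|\phi(s)|\le|s|$,
$$|x(p)|\le\sum\prod_{l=1}^La_l(t_l),$$
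where the sum runs over tap sequences with $\sum_l2^{L-l}t_l=p$. The numbers $-1,0,1,2$ are distinct modulo 4. So, given $p$, the odd-indexed taps determine the even-indexed ones, and conversely. Cauchy–Schwarz between the odd and even factors gives $|x(p)|\le\prod_l\|W_l\|$.

Finally, for $t\in\{0,1\}^2$, the corner $(2^l-1)t$ of $\Omega_l$ depends only on the corresponding corner of $\Omega_{l-1}$, through the tap $t$. The output at that corner is therefore at most $\prod_la_l(t)$ in magnitude. By AM–GM,
$$\prod_{t\in\{0,1\}^2}a_l(t)\le(\|W_l\|/2)^4.$$
So the geometric mean of the four corner magnitudes is at most $2^{-L}\prod_l\|W_l\|$. ∎

### B.2 Proof of Lemma A.2

All weights below are nonnegative, so every ReLU acts as the identity. The construction perturbs linear interpolation, viewed as a subdivision scheme [21]. As for the Takagi function, local slopes then record binary digits. Set
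$$\theta_0=\frac1{10^4P},\qquad\gamma=\frac1{8P},\qquad a_l=\Big(1+\frac1P\Big)^l,\qquad\theta_l(s)=\theta_0a_l(1+\gamma s),$$
for $1\le l\le P$ and $s\in\{-1,0,1\}$. Note that $\theta_0/2\le\theta_l(s)\le4\theta_0$.

**Step 1: a refinement rule of norm almost one.** For a sequence $g$, define
$$(U_\theta g)(2j)=e^\theta g(j),\qquad(U_\theta g)(2j+1)=\tfrac12\big(g(j)+g(j+1)\big).$$
This factors through two channels as $U_\theta=\mathcal B\,\mathcal C_\theta$, where
$$(\mathcal C_\theta g)(2j-1)=(g(j),0),\qquad(\mathcal C_\theta g)(2j)=\big(g(j),\sqrt P(e^\theta-1)g(j)\big),$$
$$(\mathcal Bf)(j)=\tfrac12\big(f_1(j-1)+f_1(j)\big)+f_2(j)/\sqrt P.$$
The reversed product $\mathcal C_\theta\mathcal B$ is a one-dimensional stride-2 layer. Its taps are $2u+v$ with $u\in\{0,1\}$ and $v\in\{-1,0\}$. These four taps are distinct, so for $0\le\theta\le4\theta_0$ its squared norm is
$$\big(2+P(e^\theta-1)^2\big)\Big(\frac12+\frac1P\Big)\le1+\frac4P.$$
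We implement a chain of refinements by one layer $\mathcal C_\theta$ followed by layers $\mathcal C_\theta\mathcal B$. The network then stores a map $f$, and the refined sequence is $\mathcal Bf$.

**Step 2: gathering a neighborhood.** In one dimension, one layer can copy $(f(p-1),f(p))$ to pixel $2p$ and $(f(p),f(p+1))$ to pixel $2p+1$. In the next layer, pixel $4p+1$ sees both of these. Thus, in two dimensions, two layers can place at $4p+(1,1)$ any fixed nonnegative linear combinations of the features in the neighborhood of $p$. In both uses below, these layers have bounded width and norm.

**Step 3: the network.**

*Phase 1 ($P$ layers).* Apply the refinements with parameters $\theta_1(0),\dots,\theta_P(0)$ in both coordinates, using tensor squares of the layers in Step 1. The refined map is $g(i)g(j)$, where $g$ is the refinement of the constant sequence 1. The product of the norms is at most $3(1+4/P)^P\le C$.

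*Transfer (4 layers).* For $p=(i,j)\in\Omega_P$, gather the triple
$$v_p=\big(g(i)g(j),\ g(i+1)g(j),\ g(i)g(j+1)\big)$$
at $p'=4p+(1,1)$. Two non-overlapping layers can write any chosen entry of $v_p$ at each of the $4\times4$ descendants of $p'$. The first copies $v_p$ into a separate group of channels for each tap, and the second selects the entries.

Call $\{i-1,i,i+1\}\times\{j,j+1\}$ the *window* at $(i,j)$. It has three columns and two rows. We write the three entries of $v_p$ into the three columns of the window at $4p'+(1,1)$, with both rows equal.

*Phase 2 ($P$ layers).* At step $l$, send column $i$ to columns $2i-1$ and $2i+2$. Every new column arises exactly once. Refine the new column $i'$ vertically with parameter $\theta_l((-1)^{i'})$. This uses the horizontal taps $-1$ and $2$, each carrying a vertical layer from Step 1. The product of the norms is at most $C\big(2(1+4/P)\big)^{P/2}\le C2^{P/2}$.

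The columns $(2i-1,2i,2i+1)$ come from $(i,i-1,i+1)$, and the columns $(2i,2i+1,2i+2)$ come from $(i-1,i+1,i)$. Hence each window depends only on the window at its parent. Its columns are permuted according to the parity of its middle column, and that middle column always comes from an outer one.

*Readout (2 layers).* The $4^P$ initial windows have $16^P$ descendants in total. Gather the six refined values in each descendant window to form the vectors $e_p$. A refinement does not decrease the minimum, and multiplies the maximum by at most $e^{4\theta_0}$. So all these values lie in $[1,e^{12P\theta_0}]\subset[1,2]$.

**Step 4: log-slopes reveal the last digit.** For a positive sequence $g$, let $\rho=\ln(g(j+1)/g(j))$. After applying $U_\theta$, the corresponding quantities at $2j$ and $2j+1$ are
$$\frac\rho2+\varepsilon\Big(\theta-\ln\cosh\frac\rho2\Big), \tag{9}$$
with $\varepsilon=-1$ and $\varepsilon=+1$ respectively. If $|\rho|\le8\theta_0$, then $0\le\ln\cosh(\rho/2)\le8\theta_0^2\le\theta$. So (9) preserves the interval $[-8\theta_0,8\theta_0]$. Its derivative there is at least $(1-4\theta_0)/2$.

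Start from $\rho_0=0$, and use signs $\varepsilon_l$ and parameters $\theta_l(s_l)$. Iterating (9) gives
$$\Big|\frac{\rho_l}{\theta_0}-\sum_{j=0}^{l-1}2^{-j}a_{l-j}\,\varepsilon_{l-j}(1+\gamma s_{l-j})\Big|\le16\theta_0. \tag{10}$$
Since $\sum_{j\ge1}2^{-j}a_{l-j}\le a_lP/(P+1)$, we obtain
$$\frac{\varepsilon_l\rho_l}{\theta_0}\ge\frac1{P+1}-2\gamma-16\theta_0\ge\frac1{5P}. \tag{11}$$

In Phase 2, a window has three vertical log-slopes $\rho^-,\rho^0,\rho^+$. They are initially zero and share the same signs $\varepsilon_l$. Now let $s_l$ denote the parity sign of the middle column at step $l$, and call $(\varepsilon_l,s_l)$ the *digit* of that step. Put
$$D_l=\rho_l^0-\tfrac12(\rho_l^-+\rho_l^+).$$
When we substitute (10), the terms without $\gamma$ cancel. Hence $D_l/\theta_0$ is within $32\theta_0$ of $\gamma\sum_j2^{-j}a_{l-j}\varepsilon_{l-j}\kappa_j$. Here $\kappa_j$ is the same linear combination of the parity signs of the three ancestor columns $j$ steps earlier.

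Those ancestors are three consecutive columns, so their parities alternate. Thus $\kappa_0=2s_l$ and $|\kappa_j|\le2$ for all $j$. Also $|\kappa_1|=1$, because the middle column comes from an outer one. It follows that
$$\frac{\varepsilon_ls_lD_l}{\theta_0}\ge\gamma\Big(2-\frac12-1\Big)-32\theta_0\ge\frac1{20P}. \tag{12}$$

**Step 5: separation.** Take two distinct final windows.

Suppose first that their Phase 2 digit strings differ, and let $l$ be the last step at which they do. If $\varepsilon_l$ differs, use (11). Otherwise $s_l$ differs, and we use (12). In either case, some log-slope differs by at least $\theta_0/(20P)$ at step $l$. Later steps apply the same permutations and the same maps (9) to both windows. So some final log-slope differs by at least
$$\frac{\theta_0}{20P}\Big(\frac{1-4\theta_0}2\Big)^P\ge\frac{c\,2^{-P}}{P^2}.$$

Suppose instead that the digit strings agree. Then the windows descend from different pixels of $\Omega_P$. The argument just given, using (11) with $s_l=0$, shows that the Phase 1 log-slopes $\ln(g(i+1)/g(i))$ for $0\le i<2^P$ are pairwise $c2^{-P}/P^2$ apart. So the two initial triples differ by that amount in $\ln(v_2/v_1)$ or in $\ln(v_3/v_1)$. Phase 2 permutes both triples in the same way and, by linearity, multiplies corresponding entries by the same positive factors. The difference of log-ratios is therefore preserved.

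In both cases the log-ratio of some pair of coordinates differs by at least $c2^{-P}/P^2$. Each such log-ratio is a $C$-Lipschitz function of $t_p\in[1/2,2]^5$, which proves the lemma. ∎

### B.3 Proof of Lemma A.3

We use the Radon transform representation of Ongie et al. [10]. Fix a smooth function $\chi$ on $\mathbb R^5$, supported in the open ball of radius $1/2$, with $\chi(0)=1$. Set
$$f(t)=\sum_p\frac{\xi_p}{e_{p,1}}\,\chi\Big(\frac{t-t_p}\Delta\Big).$$
The summands have disjoint supports inside the ball of radius 5.

Let $\mathcal Rf(\omega,b)$ be the integral of $f$ over the hyperplane $\langle\omega,t\rangle=b$. In dimension five, Radon inversion reads
$$f(t)=c_0\int_{S^4}(\partial_b^4\mathcal Rf)(\omega,\langle\omega,t\rangle)\,d\omega.$$
Every smooth compactly supported function $\varphi$ on $\mathbb R$ satisfies $\varphi(s)=\int\varphi''(b)\,\mathrm{ReLU}(s-b)\,db$. With $\alpha_\xi=c_0\partial_b^6\mathcal Rf$, we therefore have
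$$f(t)=\iint\alpha_\xi(\omega,b)\,\mathrm{ReLU}(\langle\omega,t\rangle-b)\,db\,d\omega.$$
Evaluating at $t_p$ and multiplying by $e_{p,1}$ gives the required identity.

By the Fourier slice theorem, Plancherel's theorem and the disjointness of the supports,
$$\|\alpha_\xi\|_{L^2}^2=C\int_{\mathbb R^5}|\zeta|^8|\hat f(\zeta)|^2\,d\zeta=C'\Big\|\Big(\sum_i\partial_i^2\Big)^2f\Big\|_{L^2}^2\le C''\Delta^{5-8}\|\xi\|^2.$$
Cauchy–Schwarz on $S^4\times[-5,5]$ gives the $L^1$ bound. ∎

### B.4 Proof of Lemma A.4

We peel off layers as in [12, 13], taking care to lose only the factor 2 of Lemma A.1 each time. Let $T_l$ be the set of single-channel maps $u_l$ produced by networks of any width whose layers all have norm at most 1. Its radius is at most $2^l$, and $\mathcal K\subset2^{-L}T_L$.

For $a\in\mathbb R^{16}$, let $S_a$ be the single-channel layer with kernel $a$. For $l\ge2$, every element of $T_l$ has the form $\sum_jb_jS_{a_j}\phi(v_j)$ with $v_j\in T_{l-1}$. Here $b_j$ is the norm of the weights entering channel $j$ of layer $l-1$. By Cauchy–Schwarz, $\sum_jb_j\|a_j\|\le1$. Therefore
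$$\operatorname{gw}(T_l)\le\mathbb E\sup_{\|a\|=1}H(a),\qquad H(a)=\sup_{v\in T_{l-1}}\langle g,S_a\phi(v)\rangle.$$

The function $H$ is nonnegative and sublinear. So its supremum on the sphere is at most $(1-1/L)^{-1}$ times its maximum on a $1/L$-net, which we may take of size at most $(3L)^{16}$.

Fix a unit vector $a$. The map $v\mapsto S_a\phi(v)$ is 2-Lipschitz, so the Sudakov–Fernique inequality gives $\mathbb EH(a)\le2\operatorname{gw}(T_{l-1})$. Also, $H(a)$ is $2^l$-Lipschitz in $g$. Gaussian concentration now yields
$$\operatorname{gw}(T_l)\le(1-1/L)^{-1}\Big(2\operatorname{gw}(T_{l-1})+C2^l\sqrt{\log L}\Big).$$
Since $\operatorname{gw}(T_1)\le4$ and $(1-1/L)^{-L}\le4$, we conclude that $\operatorname{gw}(T_L)\le C2^LL\sqrt{\log L}$. ∎

### B.5 Proof of Lemma A.5

Represent $x\in\mathcal K$ with $\|W_l\|\le1/2$ for all $l$. By Lemma A.1, every layer is a contraction.

The *type* of a pixel $p\in\Omega_l$ is the set of sides of $\Omega_l$ that it touches. At most nine types occur at each level. The type of $2p+a$ is determined by the type of $p$ and the digit $a$.

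The *state* of $p$ is the list of features on the part of its neighborhood inside $\Omega_l$. We regard it as a vector in a direct sum with one summand for each type that occurs. By locality,
$$\operatorname{state}(2p+a)=M_l[a]\operatorname{state}(p),\qquad p\in\Omega_{l-1},$$
where $M_l[a]$ does not depend on $p$. This matrix consists of a bounded number of blocks, each equal to zero or to some $W_l[t]$. Hence $\sum_a\|M_l[a]\|_F^2\le C_2^2$ for an absolute constant $C_2\ge1$.

It follows that $X_l=Y_lZ_l^T$. The rows of $Y_l$ are the states at level $l$, and $Z_l$ maps a state to the outputs at all its descendants. Up to row order,
$$Y_l=(I_4\otimes Y_{l-1})N_l,\qquad Z_{l-1}=(I_4\otimes Z_l)N_l',$$
where $N_l$ stacks the matrices $M_l[a]^T$ and $N_l'$ stacks the matrices $M_l[a]$. Both have Frobenius norm at most $C_2$.

Write $\|\cdot\|_{S_p}$ for the Schatten quasi-norm, with $S_\infty$ the operator norm. Each feature appears in at most nine states, so $\|Y_l\|_{S_\infty}\le3\|h_l\|\le3$. On the summand of one type, $Z_l$ extends a neighborhood by zero, applies the remaining layers and restricts the result. This is a contraction, so $\|Z_l\|_{S_\infty}\le3$.

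Hölder's inequality holds for Schatten quasi-norms of all positive exponents. Also $\|I_4\otimes Y\|_{S_p}=4^{1/p}\|Y\|_{S_p}$. Hence, for integers $q\ge1$,
$$\|Y_l\|_{S_{2/q}}\le C_2\,2^{q-1}\,\|Y_{l-1}\|_{S_{2/(q-1)}}.$$
Iterate until $q=0$, which is the operator norm, or until $l=0$, where $Y_0$ is a single row. This gives
$$\|Y_l\|_{S_{2/q}}\le3C_2^q\,2^{q(q-1)/2}.$$
The same bound holds for $Z_l$, since $Z_L$ is a single row. One more application of Hölder's inequality gives $\|X_l\|_{S_{1/q}}\le C^q2^{q(q-1)}$.

The $i$-th singular value $s_i$ of $X_l$ is therefore at most $C^q2^{q(q-1)}i^{-q}$, and
$$\Big(\sum_{i>4^q}s_i^2\Big)^{1/2}\le C^q\,2^{q(q-1)}\,2^{q(1-2q)}=C^q\,2^{-q^2}.\qquad∎$$
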